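# Subset Random Sampling of Time-Vertex Graph Signals with Fewer Vertices and Instants Than the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset random sampling observes an $N\times T$ time-vertex graph signal at random positions $\mathcal S$ inside a random set $\mathcal I$ of vertices and a random set $\mathcal J$ of instants. Its existing guarantee comes from matrix completion, so it needs at least as many vertices and instants as the rank $r$. We prove exact reconstruction of the whole signal by convex programming, without knowledge of the spectral support. Let the joint spectrum have weighted size $K$, with at most $K_1$ in a column and $K_2$ in a row, and put $L=\log(NT/\delta)$. For success probability $1-\delta$, it suffices, up to constants, that
$$|\mathcal I|\ge K_1L,\quad |\mathcal J|\ge K_2L,\quad |\mathcal I||\mathcal J|\ge KL^2,\quad |\mathcal S|\ge\min\{KL,\ \mu r(|\mathcal I|+|\mathcal J|)\log(\mu r/\delta)\},$$
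where $\mu$ is the incoherence. Both $|\mathcal I|$ and $|\mathcal J|$ can be of order $\sqrt r\,L$. Lower bounds show that $K_1L$, $K_2L$ and $KL$ cannot be improved in general, and that each of the other two quantities is optimal up to one logarithm.

## I. Introduction

Readings from $N$ networked sensors at $T$ instants form a matrix $X$, called a finite time-vertex graph signal (FTVGS). Acquiring it has three separate costs: the sensors installed, the instants at which the network is active, and the readings taken. The spectral support of $X$ is rarely known when these costs are committed.

Sheng, Shu, Feng and Hu [1] introduced subset random sampling to control all three costs. They consider a signal of rank $r$, incoherence $\mu_1,\mu_2$ and condition number $\kappa$. Their Lemma 1 and Theorem 1 ask for order $\mu_1r\log r$ vertices, order $\mu_2r\log r$ instants, and
$$|\mathcal S|\gtrsim \kappa^4\mu_1\mu_2r^2\,\frac N{|\mathcal I|}\,(|\mathcal I|+|\mathcal J|)\log^2(|\mathcal I|+|\mathcal J|).\tag{1}$$

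Recent optimal completion theorems [4], [5] lower this count, but two limitations remain. Completion needs $|\mathcal I|,|\mathcal J|\ge r$, and it determines only the selected block. As Section III shows, the hypotheses of [1] do not determine the other entries. We use spectral sparsity for that purpose, a prior that [1] employs in its algorithm but not in its theorem.

The contributions are as follows.

- We give conditions on the three costs that guarantee exact reconstruction of all of $X$ (Theorem 1). The graph, the support and the spectral coefficients are arbitrary. Vertices can be traded for instants, and both counts may lie far below the rank.
- For low-rank signals, the same theorem replaces (1) by $\mu r(|\mathcal I|+|\mathcal J|)\log(\mu r/\delta)$. For fixed $\mu r$ and $\delta$, this is below the number of samples needed to complete the block from its rank alone.
- We prove lower bounds that apply to every reconstruction method (Theorem 2).

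Section II reviews earlier work and Section III fixes the model. Section IV states the results, Section V gives the reconstruction method, and Section VI concludes. Proofs are in the appendices.

*Notation.* The letters $C,c$ denote positive absolute constants, and $\lesssim$ hides such a constant. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{2,1}$ for the sum of the row norms. Also, $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. A *$p$-mask* $\Omega$ contains each position independently with probability $p$, and $P_\Omega$ zeroes the entries outside it. The $\sigma_e$ are independent uniform signs.

## II. Related Works

### A. Deterministic sampling of FTVGS

When the spectral support is known, sampling sets can be designed separately in the two domains [2] or jointly [3]. These designs take the support as an input, so they do not apply here.

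### B. Random sampling of FTVGS

Hariri [4] and Yan et al. [5] proved that $O(\mu rn\log n)$ entries suffice to complete a real incoherent $n\times n$ matrix, and that this is optimal. Approximate recovery is possible from a number of entries linear in $n$ [6]. Most rows and columns can be completed from $rn^{1+o(1)}$ entries [7]. None of these results recovers an unselected row.

Compressed sensing recovers a $K$-sparse spectrum from $O(K\log NT)$ independent samples [8], and weights accommodate unbounded bases [9], [10]. Each sample then draws a fresh vertex and a fresh instant. A Kronecker design [11] has the restricted isometry property of order $K$ only if both $|\mathcal I|$ and $|\mathcal J|$ are at least $K$. Block sampling [12] treats independent blocks, such as complete rows.

The closest precedent for our condition on $|\mathcal I||\mathcal J|$ is due to Hügel, Rauhut and Strohmer [13]. In a radar model, they recover targets with random phases from all pairs of random antennas, with a squared logarithm. We allow arbitrary phases and arbitrary two-dimensional supports, and observe only $O(KL)$ of the pairs. A low-rank stage followed by a sparse stage was used by Bahmani and Romberg [14] for nested measurements.

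Our proofs borrow several ideas.

- Lemma 1 adapts the symmetrized golfing scheme and the choice of moments in [5], which builds on [15], to samples that share rows and columns.
- Lemma 4 uses symmetrization and contraction in the spirit of [16].
- Lemma 3 uses a two-sided form of outlier pursuit [17], vertex deletion as in [18], a barrier potential as in [19], and a polar factor estimate of the type in [20].
- Theorem 2 uses subspace indicators as in [21].

## III. Model

Let $\psi_1,\dots,\psi_N$ be an orthogonal eigenbasis of the graph Laplacian, scaled to have mean square one. Let $\chi_m(j)=e^{2\pi\mathrm i mj/T}$. A fixed nonzero FTVGS has the expansion
$$X(i,j)=\sum_{(l,m)\in\Lambda}F_{lm}\psi_l(i)\chi_m(j),$$
where $\Lambda$ is the unknown support of the joint spectrum $F$. Put
$$\omega_l=\max_i|\psi_l(i)|,\qquad \alpha_m=\sum_{l:(l,m)\in\Lambda}\omega_l^2,\qquad \beta_l=|\{m:(l,m)\in\Lambda\}|,$$
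$$K_1=\max_m\alpha_m,\qquad K_2=\max_l\beta_l,\qquad K=\sum_m\alpha_m=\sum_l\omega_l^2\beta_l.$$
Since $1\le\omega_l\le\sqrt N$, we have $1\le K_1,K_2\le K\le N^2T$. If all $\omega_l=1$, then $K$ counts the nonzero coefficients, and $K_1,K_2$ are the largest counts in a column and in a row of $F$. Inactive eigenvectors do not enter these quantities.

Let $X=U\Sigma V^*$ be a thin singular value decomposition, of rank $r$. As in [1], the rows of $U$ and $V$ have squared norms at most $\mu_1r/N$ and $\mu_2r/T$. Put $\mu=\max\{\mu_1,\mu_2\}$. We assume neither smoothness nor a bound on $\kappa$.

Some parameter beyond those of [1] is unavoidable. Multiplying one nonzero row of $X$ by a number close to one preserves the rank, and changes the incoherence, smoothness and condition number arbitrarily little. All these signals give the same samples unless that row is selected. Under those hypotheses alone, no method has worst-case success probability above $|\mathcal I|/N$.

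For a position $e=(i,j)$, let $\phi(e)$ be the vector with coordinates $\overline{\psi_l(i)\chi_m(j)}$, so that $X(e)=\phi(e)^*F$. A subscript $\Lambda$ denotes restriction to $\Lambda$. We write $\|h\|_\omega=\sum_{l,m}\omega_l|h_{lm}|$.

## IV. Subset Random Sampling

### A. Sampling scheme

The scheme is that of [1]. The sets $\mathcal I$ and $\mathcal J$ are independent uniform subsets of prescribed sizes. Then $\mathcal S$ consists of $|\mathcal S|$ independent uniform draws from $\mathcal I\times\mathcal J$. We write $\operatorname{avg}$ for the average over $\mathcal I\times\mathcal J$.

### B. Sufficient conditions

Fix $0<\delta\le1/2$ and put $L=\log(NT/\delta)$. The conditions on the vertices and instants are
$$|\mathcal I|\ge CK_1L,\qquad|\mathcal J|\ge CK_2L,\qquad|\mathcal I||\mathcal J|\ge CKL^2.\tag{2}$$

The first lemma provides bounded dual certificates on the selected block. Let $z_\star=(\omega_lF_{lm}/|F_{lm}|)_{(l,m)\in\Lambda}$. Let $\mathcal Z$ consist of $z_\star$ and the $NT$ vectors $\phi_\Lambda(e)$.

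**Lemma 1.** *Under (2), the following hold with probability at least $1-\delta$, for an absolute constant $C_1$.*

*(i) $\operatorname{avg}\phi_\Lambda\phi_\Lambda^*\succeq\frac12\mathrm{Id}$.*

*(ii) For every $z\in\mathcal Z$ there is a function $Y_z$ on $\mathcal I\times\mathcal J$ with*
$$|Y_z|\le C_1K,\qquad \operatorname{avg}|Y_z|^2\le C_1K,\qquad \operatorname{avg}Y_z\phi=z+o_z,$$
*where $o_z$ vanishes on $\Lambda$ and $|(o_z)_{lm}|\le\omega_l/4$.*

The second lemma shows that few entries of such a block are needed. Given the values of $X$ on a set $\Omega$, consider
$$\min_h\|h\|_\omega\quad\text{subject to}\quad\phi(e)^*h=X(e)\ \ (e\in\Omega).\tag{3}$$

**Lemma 2.** *Let $\mathcal I,\mathcal J$ satisfy (i) and (ii). Let $\Omega$ be a $p$-mask on $\mathcal I\times\mathcal J$ with $p|\mathcal I||\mathcal J|\ge CKL$. With probability at least $1-\delta$, $F$ is the unique solution of (3).*

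When the rank is small, most of the entries needed by (3) can be computed instead of measured. For a square matrix $M$ observed on $\Omega$, consider
$$\min\ \|Z\|_*+\tau\|E_1\|_{2,1}+\tau\|E_2^*\|_{2,1}\quad\text{subject to}\quad P_\Omega(Z+E_1+E_2-M)=0.\tag{4}$$
Section V describes a pruning rule that identifies rows and columns on which $Z$ is correct.

**Lemma 3.** *There is an absolute constant $\tau>0$ with the following property. Let $M\in\mathbb C^{n\times n}$ have rank $r$, and let the rows of its singular vector matrices have squared norms at most $\nu/n$. Let $\Omega$ be a $p$-mask with $d:=pn\ge C\nu\log(2\nu)$. With probability at least $1-e^{-cd/\nu}$, every minimizer $Z$ of (4) has rank $r$, pruning removes at most $ne^{-cd/\nu}$ rows and columns, and $Z=M$ on the remaining block.*

The three lemmas lead to the main theorem.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every graph and every fixed nonzero FTVGS $X$. If (2) holds and*
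$$|\mathcal S|\ge C\min\Big\{KL,\ \ \mu r\,(|\mathcal I|+|\mathcal J|)\log\frac{\mu r}{\delta}\Big\},\tag{5}$$
*then Algorithm 1 returns all $NT$ entries of $X$ exactly, with probability at least $1-\delta$.*

Table I compares the guarantees, with $\bar n=|\mathcal I|+|\mathcal J|$ and constants omitted.

**Table I.** Sufficient conditions for exact reconstruction.

| Result | Vertices and instants | Samples | Determines |
|---|---|---|---|
| [1] | $\mu r\log r$ each | (1) | the block |
| [4], [5] on the block | $\mu r\log r$ each | $\mu r\bar n\log\bar n$ | the block |
| [8], bounded bases | fresh draws for each sample | $K\log NT$ | $X$ |
| Theorem 1 | (2) | $\min\{KL,\ \mu r\bar n\log(\mu r/\delta)\}$ | $X$ |

Two examples show the gain. In both, the active eigenvectors have $\omega_l=O(1)$.

*One temporal frequency per graph mode.* Let $\Lambda$ consist of $r$ pairs in distinct rows and columns. Then $X$ has rank $r$, while $K_1,K_2=O(1)$ and $K=O(r)$. It suffices to take $O(\sqrt r\,L)$ vertices, as many instants, and $O(rL)$ samples. Completing a rank-$r$ block requires at least $r$ vertices, $r$ instants and $r^2$ samples.

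*A dense low-rank band.* Let $\Lambda$ lie in $k$ unknown rows and $k$ unknown columns, and fix $\delta$. It suffices to take $O(kL)$ vertices and instants, with $O(\mu r\log(2\mu r))$ samples per selected vertex. Completing the block by [4], [5] uses order $\mu r\log(kL)$ samples per selected vertex.

### C. Necessary conditions

**Theorem 2.** *Let $K_1\ge4$ be a power of two, let $K_2,r\ge1$ be integers, and let $K_2r$ divide $T$. Let the graph be the Cartesian product of an $r$-cycle and a hypercube of dimension $t\ge2\log_2K_1+4$, with its Fourier–Walsh basis.*

*There is a family of signals with parameters $K_1$, $K_2$, $K=K_1K_2r$, rank $r$, $\mu=K_2$ and $\kappa=1$, with the following property. If some method recovers each member from subset random sampling with probability at least $1-\delta\ge3/4$, then*
$$|\mathcal I|\ge\frac{K_1t}{32},\qquad \min\{|\mathcal S|,|\mathcal I||\mathcal J|\}\ge\frac{Kt}{32}=\frac{\mu rK_1t}{32}.$$
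*If also $K_2\ge4$ and $|\mathcal J|\le T/2$, then $|\mathcal J|\ge\frac{K_2}4\log\frac1{2\delta}$.*

Here $t=\log_2(N/r)$ has order $L$ when $r\le\sqrt N$ and $T/\delta$ is polynomial in $N$. Taking $\delta=1/N$ shows that $K_1L$, $K_2L$ and $KL$ are optimal in general. The product condition is within a factor $O(L)$ of optimal.

For $\mu r\le k=K_1$, the family belongs to the class in the second example. On that class, the second term of (5) is therefore within a factor $O(\log(\mu r/\delta))$ of optimal.

## V. Reconstruction Framework

We call rows and columns *lines*, and view a mask as a bipartite graph on the lines.

*Pruning.* Take a rank factorization $Z=\hat A\hat B^*$ of a minimizer of (4). It assigns a factor row to each line. Keep only the edges of $\Omega$ on which $Z$ equals the observed value. Delete a line if the factor rows of its remaining neighbours fail to span $\mathbb C^{\operatorname{rank}Z}$ after some set of at most four of them is omitted. Repeat until no line can be deleted.

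**Algorithm 1.** Steps 1–3 are skipped when $|\mathcal S|\ge CKL$.

1. Draw a Poisson number with mean $|\mathcal S|/2$ and keep that many samples, declaring failure if there are too few. Assign each kept sample at random to one of $\Omega_0,\Omega_1,\Omega_2$.
2. Choose a uniform $n\times n$ sub-block of $\mathcal I\times\mathcal J$, where $n=\min\{|\mathcal I|,|\mathcal J|\}$. Solve (4) on it using $\Omega_0$, and prune.
3. For each $i\in\mathcal I$, solve for its factor row from its $\Omega_1$-samples in the surviving columns, whenever the solution is unique. Treat each $j\in\mathcal J$ likewise, using $\Omega_2$. Fill in every entry whose two factor rows were found.
4. Solve (3) using all observed and filled entries, and return the corresponding signal.

Apart from the decision to skip Steps 1–3, the algorithm uses no parameter of $X$. It consists of at most two convex programs and polynomially many linear algebra operations. Exactness refers to exact minimizers and noiseless data.

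## VI. Conclusion

Subset random sampling can recover a signal of unknown spectral support with the same order of samples as unrestricted random sampling, while using far fewer vertices and instants. Low rank can reduce the number of samples further. Two gaps remain open: the second factor $L$ in the product condition, and the factor $\log(\mu r/\delta)$ in (5).

## Appendix A: Probabilistic Tools

Besides scalar Chernoff and Hoeffding bounds, we use three known inequalities.

*Matrix Chernoff* [22], [23]. Let $W$ be a sum of positive semidefinite $D\times D$ matrices of norm at most $R$, either independent or sampled uniformly without replacement. Suppose $m_-\mathrm{Id}\preceq\mathbb EW\preceq m_+\mathrm{Id}$. Then
$$\Pr\{\lambda_{\min}(W)\le(1-t)m_-\}\le De^{-t^2m_-/(2R)}\quad(0<t<1),$$
$$\Pr\{\lambda_{\max}(W)\ge(1+t)m_+\}\le De^{-\min(t,t^2)m_+/(3R)}\quad(t>0).$$

*Rosenthal* [24]. For $q\ge2$, the mean $\bar\xi$ of $n$ independent copies of $\xi$ satisfies
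$$\|\bar\xi-\mathbb E\xi\|_{L^q}\lesssim (q/n)^{1/2}\|\xi\|_{L^2}+(q/n)^{1-1/q}\|\xi\|_{L^q}.\tag{6}$$

*Contraction* [25]. Over any set of pairs $(t,g)$, with the real vectors $t$ bounded and $g\ge0$,
$$\mathbb E\sup\Big[\sum_e\sigma_e|t_e|-g\Big]\le\mathbb E\sup\Big[\sum_e\sigma_et_e-g\Big].$$

The following comparison allows weights that depend on the sample. It is used for both Lemma 2 and Lemma 3.

**Lemma 4.** *Let $\Omega,\Omega'$ be independent $p$-masks and put $\Pi=\Omega\cup\Omega'$. Let $G$ be fixed, and let $w=w(\Pi)$ satisfy $|G_e|\le w_e\le\bar w$. Define*
$$\rho_e=\big(w_e(\Pi)-w_e(\Pi\cup\{e\})\big)_+,\qquad \Xi_e=\frac\pi p\,\sigma_ew_e\mathbf 1_{e\in\Omega\triangle\Omega'}.$$
*Let $\mathcal B$ be a set of pairs $(H,g)$ with $\|H\|_F\le R$ and $g\ge0$, invariant under $H\mapsto e^{\mathrm i\theta}H$. Then*
$$\mathbb E\sup_{\mathcal B}\Big[\sum_e|G_eH_e|-\frac{2\bar w}p\sum_{e\in\Omega}|H_e|-g\Big]\le\mathbb E\sup_{\mathcal B}\Big[\langle\Xi,H\rangle-\sum_ew_e|H_e|-g\Big]+2R\,\mathbb E\|\rho\|_F.$$

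*Proof.* Let $\mathbb E'$ average over $\Omega'$. Since $\mathbb E'[\mathbf 1_{e\in\Omega'}w_e]\ge p\,\mathbb E'[w_e-\rho_e]$, we have
$$|G_e|\le\mathbb E'w_e\le\mathbb E'\big[\tfrac2p\mathbf 1_{e\in\Omega'}w_e-w_e+2\rho_e\big].$$
The left side of the claim is therefore at most
$$\mathbb E\sup_{\mathcal B}\Big[\frac2p\sum_e(\mathbf 1_{e\in\Omega'}-\mathbf 1_{e\in\Omega})w_e|H_e|-\sum_ew_e|H_e|-g\Big]+2R\,\mathbb E\|\rho\|_F.$$
Given $\Pi$ and $\Omega\triangle\Omega'$, the nonzero differences of indicators are independent signs. In the first sum, write $|H_e|=\frac\pi2\mathbb E_\theta|\operatorname{Re}(e^{\mathrm i\theta}H_e)|$ with $\theta$ uniform. Move $\mathbb E_\theta$ outside the supremum, use the invariance of $\mathcal B$, and apply contraction. ∎

## Appendix B: Proof of Lemma 1

It suffices to obtain failure probability $O(\delta)$, since rescaling $\delta$ changes only $C$.

**Part (i).** Let $B_i$ be the mean of $\phi_\Lambda(i,j)\phi_\Lambda(i,j)^*$ over $j\in\mathcal J$. The mean of $B_i$ over all vertices is block diagonal. Its $l$-th block is the empirical Gram matrix of $\beta_l\le K_2$ characters. By matrix Chernoff, all blocks are at least $\frac34\mathrm{Id}$, except with probability $\delta$.

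We have $|\sum_l\psi_l(i)z_{lm}|^2\le\alpha_m\sum_l|z_{lm}|^2$ for $z$ supported on $\Lambda$. Hence every $\|B_i\|$ is bounded by the norm of the empirical covariance, over $j\in\mathcal J$, of the vectors $(\sqrt{\alpha_m}\chi_m(j))_m$. These vectors have squared norm $K$ and covariance $\operatorname{diag}(\alpha_m)$. Thus $\max_i\|B_i\|\lesssim K_1+KL/|\mathcal J|$, except with probability $\delta$. Matrix Chernoff over $\mathcal I$, together with (2), now gives (i).

**Part (ii), one batch.** Take $n_1$ independent uniform vertices and $n_2$ independent uniform instants. Let $\bar R$ be the mean of $\phi\phi^*$ over all $n_1n_2$ pairs. Let $q\ge2$, and let $z$ be an independent random vector supported on $\Lambda$ with $\|z_{lm}\|_{L^q}\le\omega_l$.

Put $\theta=q/n_2$ and $\Theta=K_1+K\theta$. Suppose $K_2\theta\le1$ and $q\Theta\le n_1$. We claim that, for all $(l,m)$,
$$\big\|((\mathrm{Id}-\bar R)z)_{lm}\big\|_{L^q}\lesssim\omega_l\Big(\sqrt{K_2\theta}+\sqrt{q\Theta/n_1}\Big).\tag{7}$$

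Say that a random function has *type* $(A,B)$ if its maximum modulus and its root mean square have $L^q$ norms at most $A$ and $B$. By Hölder's inequality, its value at an independent uniform point has $L^q$ norm at most $A^{1-2/q}B^{2/q}$. Parseval, Cauchy–Schwarz and Minkowski give the following types.

| Function | Type |
|---|---|
| $Z(i,j)=\phi(i,j)^*z$ | $(K,\sqrt K)$ |
| $Z_l(j)=\sum_{m'}z_{lm'}\chi_{m'}(j)$ | $(\omega_l\beta_l,\ \omega_l\sqrt{\beta_l})$ |
| $v_0(i)=\sum_lz_{lm}\psi_l(i)$ | $(K_1,\sqrt{K_1})$ |
| $i\mapsto$ root mean square of $Z(i,\cdot)$ | $(\sqrt{K_1K},\sqrt K)$ |

Fix $m$. Let $y_l$ and $v(i)$ be the means of $\overline{\chi_m}Z_l$ and $\overline{\chi_m}Z(i,\cdot)$ over the $n_2$ instants. Then $v=\sum_ly_l\psi_l$. By (6),
$$\|y_l-z_{lm}\|_{L^q}\lesssim\omega_l\sqrt{\beta_l\theta}.$$
Summing squares over $l$ shows that the root mean square of $v$ has $L^q$ norm $O(\sqrt\Theta)$. For a uniform vertex $i$, applying (6) to $v(i)-v_0(i)$ gives
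$$\|v(i)\|_{L^q}\lesssim K_1^{1-1/q}+\sqrt{K\theta}\,K_1^{1/2-1/q}+(K\theta)^{1-1/q}\lesssim\Theta^{1-1/q}.$$
Finally, $(\bar Rz)_{lm}$ is the mean of $\overline{\psi_l}v$ over the $n_1$ vertices. Given $z$ and the instants, its expectation is $y_l$. One more application of (6) proves (7).

**Part (ii), construction.** Generate $\mathcal I$ by drawing independent uniform vertices $i_1,\dots,i_{|\mathcal I|}$ and enlarging the set of their values at random to the prescribed size. Generate $\mathcal J$ likewise. Given $\mathcal F=(\mathcal I,\mathcal J)$, the two sequences are independent and exchangeable, and $e_k=(i_k,j_k)$ is uniform on the block.

Fix $z_0=z\in\mathcal Z$ and put $k_0=\lceil L\rceil$. For $1\le k\le k_0$ define
$$u_k=(\mathrm{Id}-\phi(e_k)\phi(e_k)^*)z_{k-1},\qquad z_k=(u_k)_\Lambda,\qquad Y_k(e)=\mathbb E[\phi(e)^*z_{k-1}\mid\mathcal F,e_k=e].$$
Telescoping gives
$$\operatorname{avg}\sum_kY_k\phi=z-\mathbb E[z_{k_0}\mid\mathcal F]-\sum_k\mathbb E[(u_k)_{\Lambda^c}\mid\mathcal F].\tag{8}$$

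Fix $k$ and put $q=2k_0/k$. Split the two sequences into $k$ disjoint batches each, of sizes $\lfloor|\mathcal I|/k\rfloor$ and $\lfloor|\mathcal J|/k\rfloor$. Define $\bar u_t,\bar z_t$ by the same recursion, using the operator $\bar R_t$ of the $t$-th pair of batches. These operators are independent. For any fixed $\varepsilon\in(0,1)$ and large enough $C$, (2) and (7) give
$$\|(\bar u_t)_{lm}\|_{L^q}\le\varepsilon^t\omega_l\qquad(t\le k).$$

By multilinearity and exchangeability, $\mathbb E[u_k\mid\mathcal F]=\mathbb E[\bar u_k\mid\mathcal F]$. For the same reason, $Y_k(e')=\mathbb E[\phi(e')^*\bar z_{k-1}\mid\mathcal F,e']$ when $e'$ is a random pair from the $k$-th batches. Jensen's inequality yields
$$\mathbb E\operatorname{avg}|Y_k|^q\le(K\varepsilon^{k-1})^q,\qquad \operatorname{avg}|Y_k|^2\le\mathbb E[\bar z_{k-1}^*\bar R_k\bar z_{k-1}\mid\mathcal F].$$
The last integrand equals $\bar z_{k-1}^*(\bar z_{k-1}-\bar z_k)$, so its $L^{q/2}$ norm is at most $2K\varepsilon^{2k-2}$.

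Apply Markov's inequality, using $e^{-3kq}=e^{-6k_0}$. Take a union bound over $z$, $k$, coordinates and positions. Except with probability $O(k_0(NT)^2e^{-6k_0})=O(\delta)$,
$$|\mathbb E[(u_k)_{lm}\mid\mathcal F]|\le(e^3\varepsilon)^k\omega_l,\qquad|Y_k|\le e^{3k}\varepsilon^{k-1}K,\qquad\operatorname{avg}|Y_k|^2\le2e^{6k}\varepsilon^{2k-2}K.$$

Let $Y_z$ be $\sum_kY_k$ plus the correction $\phi_\Lambda^*(\operatorname{avg}\phi_\Lambda\phi_\Lambda^*)^{-1}\mathbb E[z_{k_0}\mid\mathcal F]$. The correction cancels the error on $\Lambda$ in (8). By (i), its modulus is at most $2K(e^3\varepsilon)^{k_0}$. This is below $1/8$ for small $\varepsilon$, since $K\le e^{2k_0}$. Summing the geometric series proves (ii). ∎

## Appendix C: Proof of Lemma 2

Put $m_0=p|\mathcal I||\mathcal J|$. Write $Y_\star$ for the certificate of $z_\star$, and $Y_e,o_e$ for the objects attached to $\phi_\Lambda(e)$. For $H=\phi^*h$, Lemma 1(ii) gives
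$$|z_\star^*h|\le\operatorname{avg}|Y_\star H|+\tfrac14\|h_{\Lambda^c}\|_\omega,\qquad H(e)=\operatorname{avg}\overline{Y_e}H+(\phi_{\Lambda^c}(e)-o_e)^*h.\tag{9}$$

By Chernoff bounds, except with probability $\delta/2$ we have $|\Omega|\le2m_0$ and $\sum_\Omega\phi_\Lambda\phi_\Lambda^*\succeq\frac{m_0}4\mathrm{Id}$. If $H$ vanishes on $\Omega$, then $|\phi_\Lambda^*h|\le\|h_{\Lambda^c}\|_\omega$ there, and so
$$\|h_\Lambda\|\le3\|h_{\Lambda^c}\|_\omega.\tag{10}$$

Let $\mathcal H=\{\phi^*h:\|h_{\Lambda^c}\|_\omega\le1,\ \|h_\Lambda\|\le3\}$. Let $\Delta$ be the supremum of $\operatorname{avg}|Y_\star H|$ over those $H\in\mathcal H$ that vanish on $\Omega$. If $\Delta\le1/2$, then (9) and (10) give, for every nonzero feasible perturbation $h$,
$$\|F+h\|_\omega-\|F\|_\omega\ge\|h_{\Lambda^c}\|_\omega-|z_\star^*h|>0.$$

It remains to bound $\Delta$. Put $\gamma=1/(8C_1m_0K)$ and $\bar w=2C_1K$. Let $w(\Pi)$ be the least nonnegative solution of
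$$w_f^2=\min\Big\{\bar w^2,\ |Y_\star(f)|^2+\gamma\sum_{e\in\Pi}|Y_e(f)|^2w_e^2\Big\}.$$
It is obtained by iteration from zero, and it increases with $\Pi$.

Apply Lemma 4 to $Y_\star$ and $w$, both divided by $|\mathcal I||\mathcal J|$, with $\mathcal B=(\mathcal H\times\{1/4\})\cup\{(0,0)\}$. Monotonicity gives $\rho=0$, so
$$\mathbb E(\Delta-\tfrac14)_+\le\mathbb E\sup_{H\in\mathcal H}\big(\langle\Xi,H\rangle-\operatorname{avg}w|H|-\tfrac14\big)_+,\qquad\Xi_e=\frac\pi{m_0}\sigma_ew_e\mathbf 1_{e\in\Omega\triangle\Omega'}.\tag{11}$$

Except with probability $2NTe^{-cm_0/K}$, every certificate satisfies $\sum_\Pi|Y_z|^2\le4C_1m_0K$. Summing the equation for $w$ over $\Pi$ then gives $\sum_\Pi w^2\le8C_1m_0K$. The second argument of the minimum is thus at most $2C_1^2K^2$, so the cap is inactive. Consequently,
$$\sum_e\Xi_e^2\lesssim K/m_0,\qquad\sum_e\Xi_e^2|Y_e(f)|^2\lesssim(K/m_0)w_f^2.$$
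By Hoeffding's inequality, except with probability $8NTe^{-cm_0/K}$, for all $f$ and $(l,m)$,
$$\Big|\sum_e\Xi_eY_e(f)\Big|\le w_f,\qquad\Big|\sum_e\Xi_e(\phi_{\Lambda^c}(e)-o_e)_{lm}\Big|\le\omega_l/4.$$

By (9), the supremum in (11) is then zero. It is always $O(K^{3/2}|\Pi|/m_0)$. Cauchy–Schwarz therefore bounds (11) by $O(K^{3/2}\sqrt{NT}e^{-cm_0/K})$, which is at most $\delta/8$ for large $C$. Hence $\Pr\{\Delta>1/2\}\le\delta/2$. ∎

## Appendix D: Proof of Lemma 3

In this appendix $M=U\Sigma V^*$ and $G=UV^*$. For a line $v$, let $x_v$ be its row of $U$ or $V$. Let $\mathcal P$ be the orthogonal projection onto $\{aV^*+Ub^*\}$, with matrix entries $\mathcal P_{fe}$. The Hermitian dilation of $A$ is $\tilde A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$.

A quantity is *negligible* if it is at most $e^{-cd/\nu}$ once $C$ is large, where $c$ and $C$ may depend on $\tau$. The hypothesis makes $(d/\nu)/\log d$ as large as desired. Negligibility is therefore preserved by fixed positive powers and by factors polynomial in $d$.

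Two consequences are used repeatedly. By Markov's inequality, a nonnegative variable with negligible mean is negligible, except with negligible probability. By Cauchy–Schwarz, if each line is exceptional with negligible probability, then the expected number of edges at exceptional lines is a negligible multiple of $n$.

### 1. Concentration outside a few blocks

Split $\mathbb C^D$ into orthogonal blocks with projections $P_v$. For Hermitian $A$, define the convex function
$$\Gamma_u(A)=\min\Big\{\sum_v\lambda_v:\ \lambda\ge0,\ A\preceq u\,\mathrm{Id}+\sum_v\lambda_vP_v\Big\}.$$
Deleting the blocks with $\lambda_v>u$ leaves largest eigenvalue at most $2u$. There are at most $\Gamma_u(A)/u$ such blocks.

**Lemma 5.** *Let each Hermitian $A_e$ act on two blocks, with $\|A_e\|\le\theta$ and $\|\sum_eA_e^2\|\le\theta$. If $0<u\le1$ and the integer $q\ge1$ satisfies $64(q+1)\theta\le u^2$, then $\mathbb E\Gamma_u(\sum_e\sigma_eA_e)\le2^{-q}D$.*

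*Proof.* Put $\beta=4/u$ and $\gamma=8(q+1)\beta$, so that $\gamma\theta\le u/2$. Define
$$\Psi(B)=\min_{\lambda\ge0}\Big\{\sum_v\lambda_v+\frac{\operatorname{tr}R^q}{q\beta^{q+1}}\Big\},\qquad R^{-1}=\frac u2\mathrm{Id}+\sum_v\lambda_vP_v-B\succ0.$$
Then $\Psi(0)\le2^{-q}D$. At the minimizer, differentiation in $\lambda_v$ gives $\operatorname{tr}P_vR^{q+1}\le\beta^{q+1}$. Hence $\|P_vRP_v\|\le\beta$ by Jensen's inequality.

Let $A=A_e$, and let $P$ project onto its two blocks. Then $\|PRP\|\le2\beta$, so $P\preceq2\beta R^{-1}$. For $|x|\le1$, the matrix $W(x)=R^{-1}-xA+\gamma x^2A^2$ therefore satisfies
$$W\succeq\tfrac12R^{-1},\qquad W'W^{-1}W'\preceq4\beta (W')^2\preceq16\beta A^2.$$
For $f=\operatorname{tr}W^{-q}$ we have
$$f''=-2q\gamma\operatorname{tr}(W^{-q-1}A^2)+q\sum_{k=1}^{q+1}\operatorname{tr}(W^{-k}W'W^{-(q+2-k)}W').$$
In an eigenbasis of $W$, symmetry and the weighted arithmetic–geometric mean inequality bound each summand by the one with $k=q+1$. Thus $f''\le0$, and $\mathbb E\Psi(B+\sigma_eA_e-\gamma A_e^2)\le\Psi(B)$.

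Iterate over $e$. Since $\gamma\sum A_e^2\preceq\frac u2\mathrm{Id}$, we have $\Gamma_u(\sum\sigma_eA_e)\le\Psi(\sum\sigma_eA_e-\gamma\sum A_e^2)$, and the claim follows. ∎

### 2. Properties of the mask

**Lemma 6.** *There is a negligible $\zeta>0$ such that, except with negligible probability, some set $B_0$ of lines and some $Y_0$ supported on $\Omega$ satisfy the following.*

*(a) Every set of at most $\sqrt\zeta\,n$ edges has an orientation with out-degrees at most two.*

*(b) $B_0$ has at most $\zeta n$ lines and meets at most $\zeta n$ edges. Every $v\notin B_0$ has degree at most $2d$, and $\|\sum_{u\sim v}x_u^*x_u-p\,\mathrm{Id}\|\le\tau^2p$.*

*(c) If the rows of $a,b$ indexed by $B_0$ vanish, then $|\langle(P_\Omega-p)(aV^*),Ub^*\rangle|\le\tau^2p(\|a\|_F^2+\|b\|_F^2)$.*

*(d) $\|Y_0\|\le1$, $\|Y_0-G\|\le\tau^2$, and $\|Y_0V-U\|_F+\|Y_0^*U-V\|_F\le\zeta$.*

*Proof.* **(a)** The probability that some $j$ lines span at least $2j$ edges is at most $(2en/j)^j(ejp/8)^{2j}\le(jd^2/n)^j$. For any negligible $\zeta$, the sum over $j\le2\sqrt\zeta n$ is negligible. Hall's theorem gives the orientation.

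**(b)** By Chernoff bounds, each line violates the degree or frame condition with negligible probability. Put these lines in $B_0$.

**(c)** For $e=(i,j)$, let $A_e$ represent the Hermitian form $\frac2p\operatorname{Re}(\overline{a_ix_j^*}\,x_ib_j^*)$ in the variables $(a,\bar b)$. Then $\|A_e\|\le\nu/d$. Over the edges of $\Omega$ avoiding $B_0$, we have $\|\sum A_e^2\|\le2\nu/d$. Each other edge changes $\Gamma_{\tau^2}$ by $O(1)$.

Symmetrization and Lemma 5 show that $n^{-1}\mathbb E\Gamma_{\tau^2}(\sum_e(\mathbf 1_{e\in\Omega}-p)A_e)$ is negligible. Add the lines with $\lambda_v>\tau^2$ to $B_0$. This preserves (b) and gives one side of (c). Replacing $a$ by $-a$ gives the other side.

**(d)** Put $u=\tau^2/4$, take the lines as blocks, and define
$$\Phi(A)=\Gamma_u(\tilde A)+\sqrt n\,(\|AV\|_{2,1}+\|A^*U\|_{2,1}).$$
This function is convex and phase invariant. It is $4n$-Lipschitz in Frobenius norm and $4\sqrt\nu$-Lipschitz in entrywise $\ell_1$ norm. We show that $n^{-1}\mathbb E\min_Y\Phi(G-Y)$ is negligible, where $Y$ is supported on $\Omega$ and $|Y_e|\le1$.

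*The weights.* For an edge set $\Pi$, call $v$ *heavy* if $\|\sum_{v'\sim v}x_{v'}^*x_{v'}\|>4p$. Let $\Pi^\circ$ consist of the edges with no heavy endpoint.

On the range of $\mathcal P$ we have $\|P_{\Pi^\circ}H\|_F^2\le8p\|H\|_F^2$. Since $\mathcal P_{ff}\le2\nu/n$, the symmetric kernel $k_{fe}=n|\mathcal P_{fe}|^2/(32p\nu)$ satisfies $\sum_{e\in\Pi^\circ}k_{fe}\le1/2$ for every $f$. Define $z=w^2$ by
$$z_f=|G_f|^2+\sum_{e\in\Pi^\circ}k_{fe}z_e.\tag{12}$$
Then $|G|\le w\le\bar w:=2\nu/n$, and $z$ increases with $\Pi^\circ$.

*Their line sums.* Take $\Pi$ as in Lemma 4. Let $\ell_v$ be the set of positions in line $v$, and put $S_v(\Pi)=\sum_{\Pi^\circ\cap\ell_v}z$. Let $z'$ solve (12) with $\Pi^\circ\setminus\ell_v$ in place of $\Pi^\circ$. Subtracting the two equations and summing over $\Pi^\circ$ gives $\sum_{\Pi^\circ}(z-z')\le\sum_{\Pi^\circ\cap\ell_v}z'$. Since $\Pi^\circ\setminus\ell_v\subseteq(\Pi\setminus\ell_v)^\circ$,
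$$S_v(\Pi)\le2\sum_{e\in\Pi\cap\ell_v}z_e(\Pi\setminus\ell_v).\tag{13}$$

For a row $i$ and $e=(i',j')$, we have $\sum_{f\in\ell_i}|\mathcal P_{fe}|^2\le|(UU^*)_{ii'}|^2+\mathbf 1_{i=i'}\nu/n$. Columns are analogous. Thus $\sum_{\ell_v}z$ is at most $\nu/n$ plus a fixed nonnegative combination of the $S_{v'}$, of total weight at most $1/(16p)$.

Put $q=\lceil d/\nu\rceil$. Let $\mathsf m$ be the maximum of $\|S_v(\Pi\setminus E)\|_{L^q}$ over lines $v$ and deterministic sets $E$. A sum of independent variables in $[0,b]$ has $L^q$ norm at most its mean plus $qb$. Apply this conditionally to (13), with $\Pi\setminus E$ in place of $\Pi$ and $b=2\nu^2/n^2$. We obtain
$$\mathsf m\le4p\Big(\frac\nu n+\frac{\mathsf m}{16p}\Big)+\frac{4q\nu^2}{n^2},\qquad\text{so}\qquad \mathsf m\le\frac{16p\nu}n.$$
Hence $\Pr\{S_v>48p\nu/n\}\le3^{-q}$, which is negligible.

*The comparison.* Apply Lemma 4 to the pairs $(H,\Phi^*(H))$ with $\Phi^*(H)$ finite, where $\Phi^*$ is the convex conjugate. Since $2\bar w/p\le1$, the minimax theorem gives
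$$\mathbb E\min_Y\Phi(G-Y)\le\mathbb E\min_{|W|\le w}\Phi(\Xi-W)+8n\,\mathbb E\|\rho\|_F.$$
Here $\rho_e=0$ unless an endpoint of $e$ is heavy in $\Pi\cup\{e\}$. That event has negligible probability by matrix Chernoff, so $\mathbb E\|\rho\|_F$ is negligible. Replacing $\Xi$ by its restriction $\Xi^\circ$ to $\Pi^\circ$ also costs a negligible multiple of $n$.

By (12), $(\mathcal P\Xi^\circ)_f$ is a Rademacher sum with variance $O(\nu/d)w_f^2$. Let $W$ be $\mathcal P\Xi^\circ$ with each entry clipped to modulus $w_f$. Hoeffding's inequality makes $\mathbb E\|\mathcal P\Xi^\circ-W\|_F$ negligible.

It remains to bound $\Phi(\Xi^\circ-\mathcal P\Xi^\circ)$, whose last two terms vanish. For $P=\operatorname{diag}(UU^*,VV^*)$ and diagonal $\Lambda_0\succeq0$,
$$(\mathrm{Id}-P)\Lambda_0(\mathrm{Id}-P)\preceq2\Lambda_0+2(\nu/n)(\operatorname{tr}\Lambda_0)\mathrm{Id}.$$
Therefore $\Phi(\Xi^\circ-\mathcal P\Xi^\circ)\le6\nu\,\Gamma_u(\tilde\Xi^\circ)$. Discard the edges at lines with $S_v>48p\nu/n$, and apply Lemma 5 with $\theta=O(\nu/d)$. This proves the claimed bound.

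*The certificate.* Take $Y$ with $\Phi(G-Y)/n$ negligible. Zero its lines that have $\lambda_v>u$ or degree above $2d$. These lines and their edges number a negligible multiple of $n$. The resulting matrix $Y'$ thus satisfies $\|Y'-G\|\le3u$.

The rows of $(Y'-G)V$ and $(Y'-G)^*U$ have norms at most $3d\sqrt{\nu/n}$. The sum of these norms is a negligible multiple of $\sqrt n$, so both Frobenius norms are negligible. Since $G+(\mathrm{Id}-\mathcal P)Y'$ has norm one, $\|Y'\|$ exceeds one by at most a negligible amount. Take $Y_0=Y'/\max\{1,\|Y'\|\}$. ∎

### 3. Dual points near $Y_0$

The rest of the proof is deterministic, and implied constants do not depend on $\tau$. The dual of (4) maximizes $\langle Y,M\rangle$ over
$$\mathcal K=\{Y:\ \operatorname{supp}Y\subseteq\Omega,\ \|Y\|\le1,\ \text{every line of }Y\text{ has norm at most }\tau\}.$$
Put $s=\sqrt{\zeta n}$ and $\xi=s\sqrt p$. Taking $C$ large, we may assume $\nu/d\le\tau^4$, $\xi\le\tau$ and $\zeta\le\tau\xi$. The lines of $Y_0$ have norms at most $2\tau^2$, so $Y_0\in\mathcal K$.

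Call a set of $O(d^2s^2/\tau^2)$ edges *small*. For large $C$, Lemma 6(a) applies to every small set used below. A matrix supported on a small set, with line norms at most $t$, has norm at most $3t$. Indeed, the orientation splits it into a part with at most two entries per row and a part with at most two per column. Each part has norm at most $\sqrt2\,t$.

Fix $Y\in\mathcal K$ such that $D=Y-Y_0$ satisfies $\|D\|_F\le s$.

*Singular vectors.* The edges that meet $B_0$ or have $|D_e|>\tau/d$ form a small set. On the other edges, the absolute line sums of $D$ are at most $2\tau$. Hence $\|Y-G\|\le9\tau$. Parts (b) and (d) also give $\|YV-U\|_F+\|Y^*U-V\|_F\lesssim\xi$.

All but the top $r$ eigenvalues of $\tilde Y$ are at most $9\tau$. So the top $r$ singular vectors of $Y$, after a common unitary rotation, form matrices $\hat U,\hat V$ with
$$\|\hat U-U\|_F+\|\hat V-V\|_F\lesssim\xi.$$
Denote their rows by $\hat x_v$. If $\langle Y,Z\rangle=\|Z\|_*$, each singular pair of $Z$ is a singular pair of $Y$ with value one. Consequently,
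$$Z=\hat U\Theta\hat V^*,\qquad\Theta\succeq0,\qquad Y\hat V\Theta=\hat U\Theta,\qquad Y^*\hat U\Theta=\hat V\Theta.\tag{14}$$

*The core.* Let $B$ be the set of lines on which $Y$ has norm exactly $\tau$. Then $|B|\le8s^2/\tau^2$. Put
$$g_v=\frac{\|\hat x_v-x_v\|^2}{\tau p}+\tau\mathbf 1_{v\in B},\qquad\text{so that}\qquad\sum_vg_v\lesssim s^2/\tau.$$
The edges at lines $u\notin B_0$ with $g_u>1/d$ form a small set. Orient them, and let $B_1$ consist of $B_0$ and all $v$ with $g_v+\sum_{u\to v}g_u>1$. Then $|B_1|\lesssim s^2/\tau$.

Enlarge $B_1$ by repeatedly adding a line with at least three neighbours in the current set. Call the result $B^\sharp$. After $j$ additions there are $3j$ edges on $|B_1|+j$ lines, so (a) forces $j\le2|B_1|$. Thus $|B^\sharp|\lesssim s^2/\tau$.

Each $v\notin B^\sharp$ has at most two neighbours in $B^\sharp$, and
$$\sum_{u\sim v,\ u\notin B^\sharp}g_u\le5.\tag{15}$$
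In (15), neighbours with $g_u\le1/d$ contribute at most two. Incoming edges contribute at most one, and outgoing edges at most two.

The *core* consists of the lines outside $B\cup B^\sharp$. By (15), each $v\notin B^\sharp$ has at most $7/\tau$ neighbours outside the core. Together with (b) and (15), this gives the following frame property.

**(F)** For $v\notin B^\sharp$, stack either the vectors $x_u$ or the vectors $\hat x_u$, over its neighbours in the core or over its neighbours outside $B^\sharp$. All $r$ singular values of the resulting matrix are $(1+O(\sqrt\tau))\sqrt p$.

Let $P,Q$ now denote the coordinate projections onto the core rows and columns, with complements $P',Q'$. The edges at lines outside the core form a small set. Therefore
$$\|P'Y\|,\|YQ'\|\le3\tau,\qquad\|P'U\|_F,\|Q'V\|_F\lesssim\tau\xi,\qquad\|P'\hat U\|_F,\|Q'\hat V\|_F\lesssim\xi.\tag{16}$$
The first two bounds also hold for $Y_0$.

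*Injectivity.* Every $H=a\hat V^*+Ub^*$ satisfies
$$\sqrt p\,\|PHQ\|_F\lesssim\|P_\Omega(PHQ)\|_F.\tag{17}$$
To see this, shift a multiple of $U$ out of $a$ so that $U^*Pa=0$, and restrict $a,b$ to the core. By (15), replacing $\hat V$ by $V$ changes the right side by at most $\sqrt{5\tau p}\,\|a\|_F$. Now expand the square. Use (F) for the two square terms, and (c) for the cross term.

### 4. A dual optimum lies near $Y_0$

For $t\ge0$, let $Y_t$ be the Euclidean projection of $Y_0+tP_\Omega M$ onto $\mathcal K$. We show that
$$\|Y_t-Y_0\|_F\le s\quad\Longrightarrow\quad\|Y_t-Y_0\|_F^2\lesssim\tau s^2.\tag{18}$$

Apply Part 3 to $Y=Y_t$. Zero is strictly feasible for the norm constraints. The optimality conditions thus give $Z$ as in (14), and multipliers $\lambda_v\ge0$ supported on $B$, such that
$$(1+\lambda_i+\lambda_j)Y_{ij}=(Y_0)_{ij}+H_{ij}\quad\text{on }\Omega,\qquad H=tM-Z.\tag{19}$$

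*Edges in the core.* We first show that $PYQ$ lies within $O(\tau\xi)$, in Frobenius norm, of a subgradient of the nuclear norm at $PZQ$. This is immediate if $Z=0$.

Otherwise, let $Z=U_1\Sigma_1V_1^*$ be a thin singular value decomposition. Take polar decompositions $PU_1=U_2R_1$ and $QV_1=V_2R_2$. By (16),
$$\|R_k^{\pm1}-\mathrm{Id}\|_F\lesssim\xi^2,\qquad\|PYQV_2-U_2\|_F+\|QY^*PU_2-V_2\|_F\lesssim\tau\xi.$$
Write $R_1\Sigma_1R_2=O_1W_1$ with $O_1$ unitary and $W_1\succ0$. This identity and its adjoint give
$$(O_1^*R_1-R_2)\Sigma_1+W_1(O_1^*R_1^{-1}-R_2^{-1})=0.$$
Both brackets equal $O_1^*-\mathrm{Id}$ up to a Frobenius error $O(\xi^2)$. In eigenbases of $W_1$ and $\Sigma_1$, each entry of $\mathrm{Id}-O_1^*$ is a convex combination of the corresponding entries of the two errors. Hence $\|O_1-\mathrm{Id}\|_F\lesssim\xi^2$. The required subgradient is
$$U_2O_1V_2^*+(\mathrm{Id}-U_2U_2^*)PYQ(\mathrm{Id}-V_2V_2^*).$$

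By (d), the same argument places $PY_0Q$ within $O(\tau\xi)$ of a subgradient at $tPMQ$. On core edges, (19) reads $D=H$. Monotonicity of the subdifferential therefore gives
$$\|PDQ\|_F^2=\langle PDQ,PHQ\rangle\lesssim\tau\xi\|PHQ\|_F.$$
Combining this with (17), we obtain
$$\|PDQ\|_F+\sqrt p\,\|PHQ\|_F\lesssim\tau s.\tag{20}$$

*Lines in $B\setminus B^\sharp$.* Write $\hat U=UA_1+\Delta_1$ and $\hat V=VA_2+\Delta_2$, with $U^*P\Delta_1=V^*Q\Delta_2=0$. Then $\|A_k\|\le2$. Put $a=\Delta_1\Theta$ and $b=\Delta_2\Theta$. We have
$$H=Uc^*-a\hat V^*=UWV^*-a\hat V^*-UA_1b^*,\tag{21}$$
where $c^*=(PU)^\dagger H$ and $W=c^*((QV)^\dagger)^*$. These formulas, and the corresponding ones for $H^*$, show that $Qc$, $W$, $Pa$ and $Qb$ have Frobenius norms $O(\|PHQ\|_F)$.

Put $\theta_v=1/(1+\lambda_v)$, and fix a row $i\in B\setminus B^\sharp$. Let $F_i$ stack the $\hat x_j$ over its core neighbours. Let $y_i$ and $f_i$ be the $i$-th rows of $Y$ and $Y_0+Uc^*$, restricted to those neighbours. Put $f_i'=(UA_1-YQ'\hat V)_i$. By (19) and (14),
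$$y_i=\theta_i(f_i-a_iF_i^*),\qquad y_iF_ia_i^*=(\Delta_1)_i\Theta(\Delta_1)_i^*+f_i'a_i^*.$$
Since $\Theta\succeq0$, it follows that
$$\theta_i\|a_iF_i^*\|^2\le(\|f_i\|\|F_i\|+\|f_i'\|)\|a_i\|.$$
Property (F) now gives $\sqrt p\,\theta_i\|a_i\|\lesssim\|f_i\|+\|f_i'\|/\sqrt p$. Moreover, by (b), (16) and (20),
$$\sum_i\|f_i\|^2\lesssim\tau^4|B|+p\|Qc\|_F^2\lesssim\tau^2s^2,\qquad\sum_i\|f_i'\|^2\lesssim\tau^2\xi^2.$$
Columns are treated symmetrically. Including the core lines, we get
$$p\sum_{i\notin B^\sharp}\theta_i^2\|a_i\|^2+p\sum_{j\notin B^\sharp}\theta_j^2\|b_j\|^2\lesssim\tau^2s^2.$$

On an edge that meets $B$ but not $B^\sharp$, (19) and (21) give
$$|D_{ij}|\le|(Y_0)_{ij}|+|(UWV^*)_{ij}|+\theta_i|a_i\hat x_j^*|+\theta_j|x_iA_1b_j^*|.$$
By (F) and the preceding bounds, these edges contribute $O(\tau^2s^2)$ to $\|D\|_F^2$. The edges meeting $B^\sharp$ contribute at most $4\tau^2|B^\sharp|\lesssim\tau s^2$. Together with (20), this proves (18).

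Fix $\tau$ so small that the conclusion of (18) gives $\|Y_t-Y_0\|_F\le s/2$. The path $Y_t$ is continuous and starts at $Y_0$, so this bound holds for all $t$. Also, $Y_t$ maximizes $t\langle Y,M\rangle-\frac12\|Y-Y_0\|_F^2$ over $\mathcal K$. Any limit point $Y$ as $t\to\infty$ is therefore dual optimal, and Part 3 applies to it.

### 5. Exactness and pruning

Let $(Z,E_1,E_2)$ minimize (4). By complementary slackness with $Y$, the matrix $Z$ satisfies (14), and $E_1,E_2$ vanish on the core block. Applying (17) to $M-Z$ gives $PZQ=PMQ$. This block has rank $r$ by (16), so $Z$ has rank $r$. The core omits $O(\zeta n/\tau^2)$ lines, a negligible fraction.

By (F) and $\|x_u\|^2\le\tau^4p$, the core neighbours of a core line still span after any four are omitted. Hence pruning never deletes a core line.

Choose the rank factorization of $M$ that agrees with $\hat A,\hat B$ on the core. Call a surviving line *wrong* if its two factor rows differ. A wrong line has at least five wrong neighbours, since otherwise its fitted edges to correct neighbours would force its factor row to be correct.

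Wrong lines lie outside the core, so they span a small edge set. Such a set cannot have minimum degree five, by (a). Hence no surviving line is wrong. ∎

## Appendix E: Proof of Theorem 1

Again it suffices to obtain failure probability $O(\delta)$. The Poisson number in Step 1 exceeds $|\mathcal S|$ with probability at most $e^{-|\mathcal S|/6}\le\delta$. Outside that event, the three sets coincide with independent $p$-masks, where
$$p=1-e^{-|\mathcal S|/(6|\mathcal I||\mathcal J|)},\qquad p|\mathcal I||\mathcal J|\ge\tfrac1{12}\min\{|\mathcal S|,|\mathcal I||\mathcal J|\}.$$

Suppose first that $|\mathcal S|\ge CKL$. Use this splitting only in the analysis, and apply Lemmas 1 and 2 to one mask. Further correct constraints preserve uniqueness in (3), so the algorithm returns $X$.

Otherwise, $|\mathcal S|<CKL\lesssim|\mathcal I||\mathcal J|$ and the second term of (5) applies. Then
$$n\ge d:=pn\gtrsim\frac{|\mathcal S|}{\max\{|\mathcal I|,|\mathcal J|\}}\ge C\mu r\log(\mu r/\delta).$$
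By matrix Chernoff, the rows of $U$ and $V$ chosen in Step 2 have Gram matrices at least $\frac n{2N}\mathrm{Id}$ and $\frac n{2T}\mathrm{Id}$, except with probability $\delta$. The sub-block then has rank $r$, and orthonormalizing these two matrices shows that Lemma 3 applies with $\nu=2\mu r$. Except with probability $\delta$, the surviving factor rows thus belong to a single rank factorization of $X$.

The surviving rows of each singular vector matrix of the sub-block still have Gram matrix at least $\frac12\mathrm{Id}$. Condition on $\mathcal I$, $\mathcal J$ and Step 2. Each line in Step 3 is then solved correctly with probability at least $1-re^{-d/(16\nu)}\ge1/2$, and is otherwise left unsolved. These events are independent, because they use disjoint parts of $\Omega_1$ and $\Omega_2$.

By coupling, the solved lines contain sets $\mathcal I',\mathcal J'$ that keep each element of $\mathcal I,\mathcal J$ independently with probability $1/2$. On the earlier failure events, define these sets by fresh fair coins. Given their sizes, $\mathcal I'$ and $\mathcal J'$ are independent uniform subsets. Except with probability $2\delta$, their sizes are at least $|\mathcal I|/4$ and $|\mathcal J|/4$.

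Every entry of $X$ on $\mathcal I'\times\mathcal J'$ is now known, and no filled entry is incorrect. Lemma 1 and Lemma 2, applied to this block with $p=1$, show that Step 4 returns $X$. ∎

## Appendix F: Proof of Theorem 2

Write the vertices as $(x,y)\in\mathbb Z_r\times\mathbb F_2^t$, and put $k=\log_2K_1$. For an affine subspace $A\subset\mathbb F_2^t$ of codimension $k$, define
$$X_A((x,y),j)=(1-2\cdot\mathbf 1_A(y))\ \mathbf 1[j\equiv K_2x\ (\mathrm{mod}\ K_2r)].$$
The first factor has exactly $K_1$ nonzero Walsh coefficients. The second is the mean of $e^{2\pi\mathrm i m(j-K_2x)/(K_2r)}$ over $0\le m<K_2r$. This gives the stated $K_1,K_2,K$. The matrix consists of $r$ rank-one blocks of equal norm, on disjoint rows and columns. Hence its rank is $r$, with $\kappa=\mu_1=1$ and $\mu_2=K_2$.

Choose $A$ uniformly. There are at least $K_1^{t-k}$ choices. The samples reveal only $\mathbf 1_A$, at $Q$ points chosen independently of $A$, where
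$$\mathbb EQ\le Q_0:=\min\Big\{|\mathcal I|,\ \frac{|\mathcal S|}{K_2r},\ \frac{|\mathcal I||\mathcal J|}{K_2r}\Big\}.$$

Put $h=t-k-2\ge t/2$, and suppose $Q_0\le K_1h/16$. By Markov's inequality, $Q\le K_1h/4$ except with probability $1/4$. Given such positions, at most $h$ of the points lie in $A$, except with probability $1/4$.

At most $(eK_1/4)^h\le K_1^h$ observation patterns have this property. For each pattern and each value of its internal randomness, a method is correct for at most one $A$. Its average success probability is therefore at most $\frac12+K_1^{-2}<\frac34$, a contradiction. Hence $Q_0\ge K_1t/32$.

Finally, let $K_2\ge4$ and $|\mathcal J|\le T/2$. The set $\mathcal J$ avoids all multiples of $K_2$ with probability at least $(1-2/K_2)^{|\mathcal J|}\ge e^{-4|\mathcal J|/K_2}$. All samples are then zero, so $\delta\ge\frac12e^{-4|\mathcal J|/K_2}$. ∎
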